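# Effect of Width and Rank on the Worst Differentiable Local Minima

Claude

*Autonomous unpublished manuscript*

**How much of the training loss must a differentiable local minimum remove when its Jacobian has rank $r$? For $m$ white noise labels and an activation pattern fixed in advance, it removes about a fraction $r/m$. We show that this gradual law fails for actual local minima, whose patterns depend on the labels. For one hidden layer and input dimension $n$, we prove that every differentiable local minimum of rank $r\ge n$ lowers the loss by at least a constant times $r(n/m)^2$, at all widths simultaneously. On gaussian data, we construct local minima that attain this order, up to ranks proportional to $m$. The attainment is relative to the zero predictor for the absolute value activation, and relative to linear regression for ReLU and leaky ReLU. We also show that at every depth there are differentiable local minima of rank $(1-o(1))m$ that remove only a vanishing fraction of the loss, although rank $m$ forces zero loss.**

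## 1 Introduction

Many positive results on the loss surfaces of neural networks rest on one fact: a differentiable local minimum has zero squared loss if the rank of its Jacobian equals the sample size $m$ (Soudry & Carmon, 2016; Xie, Liang, & Song, 2017). Under mild overparameterization, this kind of rank argument shows that most activation regions contain no poor differentiable local minimum (Soudry & Hoffer, 2017; Karhadkar, Murray, Tseran, & Montúfar, 2024).

Kawaguchi, Huang, and Kaelbling (2019) studied what happens below full rank. They showed that the output at a differentiable local minimum is the projection of the labels onto the range of the Jacobian, and argued that the loss therefore tends to improve gradually with width and depth. The obstacle they identified was linear dependence among the columns of the Jacobian. For white noise, their proposition 2 shows that rank $r$ removes about a fraction $r/m$ of the loss, but it fixes the activation pattern before the data are drawn. They left a general prior guarantee as an open problem.

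The known poor local minima do not decide whether large rank is enough. Those built from linearly acting units have the rank of a linear model (Yun, Sra, & Jadbabaie, 2019; Christof & Kowalczyk, 2024). Others use designed training sets (Sharifnassab, Salehkaleybar, & Golestani, 2020) or concern population losses (Safran & Shamir, 2018; Zimmermann, Balakin, Grillo, & Loho, 2026).

In this letter, we prove a prior guarantee for one hidden layer that covers all activation patterns and all widths. It is smaller than the fixed-pattern prediction by a factor of order $(n/m)^2$, where $n$ is the input dimension. Our main results are examples, in the white noise model itself, showing that this factor is unavoidable and that the improvement can remain negligible until the rank is $(1-o(1))m$.

## 2 Preliminaries

**2.1 Problem Formulation.** The inputs $x_1,\dots,x_m\in\mathbb R^n$ are the rows of $X$, and $Y\in\mathbb R^m$ is the label vector. The activation is $\sigma(z)=\max(az,z)$ for a fixed $a\in[-1,1)$. This covers the absolute value ($a=-1$), ReLU ($a=0$), and leaky ReLU. A shallow network of width $d$ has output and loss

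$$\hat Y(\theta)=\sum_{k=1}^d v_k\,\sigma(Xw_k),\qquad L(\theta)=\tfrac12\|\hat Y(\theta)-Y\|^2 .$$

We call $\theta$ *differentiable* if no preactivation is zero.

Let $S_w$ be the diagonal matrix with entries $\operatorname{sign}(w\cdot x_i)$. The activation pattern of $w$ is

$$\Lambda_w=\tfrac{1+a}2I_m+\tfrac{1-a}2S_w. \tag{2.1}$$

Let $V(\theta)$ be the column space of $\tilde D=[\Lambda_{w_1}X\ \cdots\ \Lambda_{w_d}X]$, and call $r(\theta)=\dim V(\theta)$ the *rank* of $\theta$. The space $V(\theta)$ contains the range of the Jacobian, with equality when all $v_k\neq0$. By lemma 5 of Kawaguchi et al. (2019) and its proof, every differentiable local minimum satisfies $\hat Y(\theta)=P[V(\theta)]Y$, where $P[V]$ is the orthogonal projection onto $V$.

We compare such a minimum with least squares on a baseline space $V_0\subseteq V(\theta)$. Its *improvement* is

$$G(\theta;V_0):=\tfrac12\|Y-P[V_0]Y\|^2-L(\theta)=\tfrac12\big\|(P[V(\theta)]-P[V_0])Y\big\|^2. \tag{2.2}$$

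The baselines are $V_0=\{0\}$, the zero predictor, and $V_0=\operatorname{col}(X)$, linear regression.

**2.2 Additional Notation.** *White noise data* means that all entries of $X$ and $Y$ are independent standard gaussians. For such data we work in the regime

$$n\to\infty,\qquad m/n\to\infty,\qquad m\le n^A, \tag{2.3}$$

where $A$ is any fixed number. The constants $c,C>0$ depend only on $A$ and $a$ and may change between occurrences. The smallest singular value of a matrix is $s_{\min}$. Unit vectors $w_1,\dots,w_K$ are *incoherent* if $|w_k\cdot w_l|\le n^{-1/3}$ for all $k\ne l$.

## 3 Shallow Networks with Label-Dependent Activation Patterns

If $V(\theta)$ were independent of white noise labels, then $2G(\theta;V_0)$ would be chi-squared with $r(\theta)-\dim V_0$ degrees of freedom. This section determines what remains of that law without independence.

**3.1 Prior Guarantee.** The first result needs only generic inputs and noisy labels.

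**Theorem 1.** *Let $m\ge n$, and let $V_0$ be $\{0\}$ or $\operatorname{col}(X)$. For almost every $X$, the following holds. If $Y$ is any fixed vector plus standard gaussian noise, then with probability at least $1-e^{-n}$, every differentiable local minimum of every width with $V_0\subseteq V(\theta)$ and $s:=r(\theta)-\dim V_0\ge n$ satisfies*

$$2G(\theta;V_0)\ \ge\ 10^{-4}\,s\,(n/m)^2 .$$

The proof is in section B.1. Although the width is unrestricted, only $(2e^2m/n)^s$ spaces $V(\theta)$ can occur for a given $s$, so a union bound applies.

**3.2 Matching Examples.** One might expect this union bound to be wasteful. The next theorem shows that it is not. Let $V_*=\{0\}$ if $a=-1$, and $V_*=\operatorname{col}(X)$ otherwise.

**Theorem 2.** *Consider white noise data in regime 2.3. Let $1\le K\le cm/n$, $s=nK$, and $d\ge2K+2$. Let $\Theta$ be the set of differentiable local minima of width $d$ with nonzero output weights, $V_*\subseteq V(\theta)$, and $r(\theta)=\dim V_*+s$.*

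*i. For large $n$, with probability at least $c$, some $\theta\in\Theta$ satisfies*
$$G(\theta;V_*)\le C\,s\,(n/m)^2 .$$

*ii. For any sequence $\omega\to\infty$, with probability tending to one, some $\theta\in\Theta$ satisfies*
$$G(\theta;\{0\})\le C\,s\,(n/m)^2+C\dim V_*+\omega .$$

By statement i, the bound in theorem 1 cannot be improved by more than a constant factor. For example, if $m\gg n^2$, a ReLU local minimum can have rank proportional to $m$ while its total loss is within $o(1)$ of that of linear regression. By statement ii, for every activation there are with high probability minima of that rank whose entire improvement is $O(n)$, the order achieved by one linear unit.

The proof is in section B.2, and the idea is as follows. The vector $X^\top S_wY$ has $n$ coordinates, and there are roughly $(m/n)^n$ patterns. One can therefore hope for patterns that shrink every coordinate by a factor $n/m$. A second-moment calculation shows that such patterns exist and point in many incoherent directions. A uniform singular value bound then turns small correlations into a small projection. Finally, using each pattern in two units with opposite output weights makes the least-squares fit a local minimum. This last device is the derivative neuron of Bubeck, Eldan, Lee, and Mikulincer (2020); see also Mishkin, Sahiner, and Pilanci (2022).

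The failure of the gradual law persists almost to full rank.

**Theorem 3.** *Consider white noise data in regime 2.3. Fix $\varepsilon\in(0,1)$ and let $d\ge2m/n$. With probability tending to one, there is a differentiable local minimum with nonzero output weights such that*

$$r(\theta)\ge(1-\varepsilon)m\qquad\text{and}\qquad L(\theta)\ge(1-\varepsilon)\,\tfrac12\|Y\|^2 .$$

For a fixed pattern of this rank, at most about a fraction $\varepsilon$ of the loss would remain. Here at most a fraction $\varepsilon$ is removed. The proof is in section B.3. It chooses the patterns using most of the samples and uses the remaining samples to control the smallest singular values.

**3.3 Networks without Repeated Directions.** The examples use each direction twice, so they do not contradict the fixed-pattern proposition of Kawaguchi et al. (2019). When all units are incoherent, the prediction of that proposition extends to label-dependent patterns, up to constants.

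**Proposition 1.** *For white noise data in regime 2.3, with probability tending to one, every differentiable local minimum of width $d\le cm/n$ whose directions $w_k/\|w_k\|$ are incoherent satisfies*

$$c\,nd\le G(\theta;\{0\})\le C\,nd .$$

The proof is in section B.4. For the absolute value activation, $K$ incoherent directions used once each thus guarantee an improvement of order $nK$. Using each direction twice gives the same rank but lowers the worst case to order $nK(n/m)^2$.

## 4 Deep Networks

Additional layers do not remove these examples. Consider a fully connected network with activation $\sigma$ and $H$ hidden layers of widths $d_1,\dots,d_H$.

**Corollary 1.** *Theorems 2 and 3 hold for every depth $H\ge1$, with $d_1=d$ and arbitrary $d_2,\dots,d_H\ge2$. Here $V(\theta)$ is the range of the Jacobian with respect to all weights, and the condition on output weights is dropped.*

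The proof is in section A.1. As in Yun et al. (2019), it lets units operate on a linear piece of $\sigma$, in this case only above the first layer.

## 5 Conclusion

For one hidden layer, the prior guarantee that rank provides at differentiable local minima has order $(n/m)^2$ per dimension. At every depth, a rank of $(1-o(1))m$ is compatible with almost no fit. A gradual guarantee of the size predicted by fixed patterns therefore needs information beyond rank, such as incoherence of all units.

Several limitations remain:

- The matching order is proved for ranks up to $cm$, and in general with constant probability. It holds with probability tending to one when $a=-1$ and $s(n/m)^2\to\infty$.
- For ReLU, we do not determine the worst improvement over the zero predictor below order $n$.
- Our minima are not strict, and we do not claim that training from a random initialization finds them.
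- We do not prove a deep version of theorem 1.

## Appendix A: Proofs for Deterministic Statements

For $J\subseteq\{1,\dots,m\}$, let $\mathbb R^J$ be the corresponding coordinate subspace of $\mathbb R^m$.

**Lemma 1.** *For almost every $X$, every space $V(\theta)\supseteq V_0$ has the form*
$$V_0+\mathbb R^J+\sum_{k\in\mathcal K}\operatorname{col}(\Lambda_{w_k}X),\qquad |J|+n|\mathcal K|=r(\theta)-\dim V_0 .$$

**Proof.** Let $\Lambda$ be the matrix whose columns are the distinct diagonals of the $\Lambda_{w_k}$. If $V_0=\operatorname{col}(X)$, also include the all-ones column, which does not change $V(\theta)$. Then $V(\theta)$ is the column space of the matrix with rows $\Lambda_{i,\cdot}\otimes x_i$.

Rado's theorem (Rado, 1942; Lovász, 1977) states that the largest rank of vectors $e_i$ chosen from subspaces $E_i$, $i\le m$, is $\min_I(m-|I|+\dim\sum_{i\in I}E_i)$. The maximum is attained outside a proper algebraic set. There are finitely many possible $\Lambda$, so taking $E_i=\Lambda_{i,\cdot}\otimes\mathbb R^n$ gives, for almost every $X$ and all $\theta$,

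$$r(\theta)=\min_I\big(m-|I|+n\operatorname{rank}\Lambda_I\big),$$

where $\Lambda_I$ consists of the rows in $I$. Soudry and Hoffer (2017) use the full-rank case of this formula.

Take a minimizer $I$, let $J$ be its complement, and choose columns of $\Lambda$ that form a column basis of $\Lambda_I$. The space $V(\theta)$ lies in the sum of $\mathbb R^J$ and the column spaces of the chosen blocks. That sum has dimension at most $r(\theta)$, so equality holds.

If $V_0=\operatorname{col}(X)$ and $I\ne\emptyset$, choose the basis to contain the all-ones column. If $V_0=\operatorname{col}(X)$ and $I=\emptyset$, then $V(\theta)=\mathbb R^m=V_0+\mathbb R^{J'}$ for any $J'$ of size $m-n$. □

For $W=(w_1,\dots,w_K)$ such that no $Xw_k$ has a zero entry, define

$$M(W)=[X\ \ S_{w_1}X\ \cdots\ S_{w_K}X],\qquad V_W=V_*+\sum_{k=1}^K\operatorname{col}(S_{w_k}X).$$

**Lemma 2.** *For every $Y$ and every $d\ge2K+2$, there is a differentiable local minimum of width $d$ with nonzero output weights and $V(\theta)=V_W$.*

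**Proof.** Put $w_0=-w_1$. By equation 2.1, $V_W=\sum_{k=0}^K\operatorname{col}(\Lambda_{w_k}X)$. Write $P[V_W]Y=\sum_{k=0}^K\Lambda_{w_k}Xb_k$.

For each $k$, use two units with incoming weights $w_k+b_k/T$ and $w_k$ and output weights $T$ and $-T$. For large $T$, both have pattern $\Lambda_{w_k}$ and no zero preactivation, so the output is $P[V_W]Y$. To reach width $d$, split a unit into identical copies that share its output weight.

Nearby parameters have the same patterns and hence outputs in $V_W$. None of them has a smaller loss. □

**A.1 Proof of Corollary 1.** The minima in theorems 2 and 3 come from lemma 2. Their first layer spans both $\hat Y$ and the entrywise positive vector
$$h=\sigma(Xw_1)+\sigma(-Xw_1)=(1-a)|Xw_1|.$$
Choose $T'>0$ with $T'h+\hat Y>0$. In every later hidden layer, let the first unit compute $T'h+\hat Y$ and the others compute $T'h$. Output the difference of the first two units.

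All preactivations above the first layer are positive. Nearby outputs are therefore linear combinations of first-layer outputs and lie in $V_W$. This gives a differentiable local minimum with the same loss, whose Jacobian has range contained in $V_W$. The first-layer derivatives already span $V_W$. □

## Appendix B: Proofs for Probabilistic Statements

Except in section B.1, we assume white noise data, regime 2.3, and large $n$. We use the standard inequalities of gaussian concentration, Poincaré, hypercontractivity, Paley–Zygmund, and Dudley.

Let $y=Y/\|Y\|$, which is uniform on the unit sphere. Let $C_0(n/m)^2\le\gamma\le1$, where $C_0$ is a large constant, and put $\rho=\sqrt{\gamma/(1+\gamma)}$. Define

$$g_0=X^\top y,\qquad g_w=X^\top S_wy,$$
$$\psi_0=e^{-\|g_0\|^2/2\gamma},\qquad \psi_w=e^{-\|g_w\|^2/2\gamma}\,\mathbf 1\{\|g_w\|^2\le4\gamma n\}.$$

Then $\mathbb E\psi_0=\rho^n$. For $\kappa\in\{0,1\}$, let $\mathbb P_\kappa$ be the law of $(X,y)$ reweighted by $(\psi_0/\rho^n)^\kappa$. The case $\kappa=1$ will handle the linear baseline. Integrals over $w$ use the uniform probability measure on the unit sphere of $\mathbb R^n$.

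The next lemma is the main estimate. It is in the spirit of second-moment calculations for critical points of spin glasses (Subag, 2017) and for symmetric perceptrons (Aubin, Perkins, & Zdeborová, 2019).

**Lemma 3.** *For $\kappa\in\{0,1\}$ and $t\in[0,1]$,*

$$\mathbb E_\kappa\psi_w\ge c\rho^n,\qquad \iint_{|w\cdot w'|\ge t}\mathbb E_\kappa[\psi_w\psi_{w'}]\,dw\,dw'\le C\rho^{2n}e^{-cnt^2}.$$

**Proof.** If $\Gamma$ is a $k\times k$ correlation matrix and $\zeta\sim N(0,\Gamma)$, then Hadamard's inequality and the concavity of $\ln\det$ give

$$\rho^k\le\mathbb Ee^{-\|\zeta\|^2/2\gamma}=\det(I+\Gamma/\gamma)^{-1/2}\le\rho^k(\det\Gamma)^{-1/2}. \tag{B.1}$$

*First moment.* Condition on $y$ and $z=Xw$. By equation B.1, the $n-1$ coordinates orthogonal to $w$ contribute at least $\rho^{(1+\kappa)(n-1)}$ to the exponential factors in $\psi_0^\kappa\psi_w$. After reweighting by these factors, each such coordinate of $g_w$ is centered with variance at most $\gamma$. Their squares sum to at most $3\gamma n$ with probability at least $2/3$.

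The remaining coordinates are $y\cdot|z|$ and, if $\kappa=1$, $y\cdot z$. With probability at least $c\gamma^{(1+\kappa)/2}$, we have $\|z\|^2\le2m$ and the projection of $y$ onto the span of these $1+\kappa$ vectors has squared norm at most $\gamma/2m$. The remaining coordinates are then at most $\sqrt\gamma$ in absolute value. Thus $\mathbb E[\psi_0^\kappa\psi_w]\ge c\rho^{(1+\kappa)n}$.

*Setup for the second moment.* Fix $w,w'$ at angle $\vartheta\in(0,\pi)$, and let $z_i\in\mathbb R^2$ be the projection of $x_i$ onto their span. The two signs divide this plane into four sectors, with probabilities
$$q_1=q_2=\frac{\vartheta}{2\pi},\qquad q_3=q_4=\frac{\pi-\vartheta}{2\pi}.$$
Let $J_j$ be the set of samples in sector $j$, and define

$$\beta_j=\|y_{J_j}\|^2,\qquad \Pi(\beta)=\prod_{j=1}^4(4\beta_j)\le1,$$
$$\Delta^2=\sum_{j=1}^4\Big[(\sqrt{\beta_j}-\sqrt{q_j})^2+(\sqrt{|J_j|/m}-\sqrt{q_j})^2\Big].$$

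The variables $\|Y_{J_j}\|-\sqrt{|J_j|}$ and $\sqrt{|J_j|}-\sqrt{mq_j}$ are subgaussian with absolute constants, by gaussian concentration and Chernoff's bound. Normalizing a vector at most doubles its distance to a unit vector. Hence there is an absolute $c_1>0$ such that, uniformly in $\vartheta$,

$$\mathbb Ee^{c_1m\Delta^2}\le C. \tag{B.2}$$

The inequality $\cos(\pi x/2)\le1-x^2$ on $[-1,1]$ gives $\Pi(q)\ge\sin^2\vartheta$. The density of $\vartheta$ is at most $\sqrt n\sin^{n-2}\vartheta$.

Let $\mathcal R$ be the event that $|J_j|\ge6$ and $\beta_j\ge C_1n/m$ for all $j$, where $C_1$ is a large absolute constant.

*Contribution of $\mathcal R$.* The Gram matrix of $(y,S_wy,S_{w'}y)$ is $\sum_j\beta_ju_ju_j^\top$, where the $u_j$ are the four vectors $(1,\pm1,\pm1)$. By Cauchy–Binet and the arithmetic–geometric mean inequality, its determinant is
$$16\sum_{j<k<l}\beta_j\beta_k\beta_l\ \ge\ \Pi(\beta)^{3/4}.$$
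Deleting the unit vector $y$ cannot decrease the determinant. Given $y$ and the $z_i$, equation B.1 therefore bounds the contribution of the $n-2$ coordinates outside the plane by

$$\rho^{(2+\kappa)(n-2)}\,\Pi(\beta)^{-3(n-2)/8}. \tag{B.3}$$

The coordinates in the plane are signed sums of the vectors $T_j=\sum_{i\in J_j}y_iz_i$. Given $\beta$ and the $z_i$, the $T_j$ are independent. A two-dimensional marginal of the uniform law on the unit sphere of $\mathbb R^k$, $k\ge4$, has density at most $k/2\pi$. So $T_j$ has density at most
$$\frac{|J_j|}{2\pi\beta_j\sqrt{\det N_j}},\qquad N_j=\sum_{i\in J_j}z_iz_i^\top .$$

We claim that $\mathbb E[\,|J_j|/\sqrt{\det N_j}\mid J_j]\le C/q_j$ when $|J_j|\ge6$. Pair up the samples in $J_j$. By Minkowski's determinant inequality, $\sqrt{\det N_j}$ is at least the sum of $|\det(z,z')|$ over the pairs. Polar coordinates give $\mathbb P(|\det(z,z')|\le\tau q_j)\le C\sqrt\tau$. The reciprocal of an average of three such independent terms thus has mean at most $C/q_j$. By convexity the same holds for longer averages, which proves the claim.

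Now integrate the exponential factors over $2+\kappa$ of the $T_j$ on which the signed sums depend invertibly. Take two adjacent sectors if $\kappa=0$, and any three if $\kappa=1$. After averaging over the $z_i$ given the sets $J_j$ and $\beta$, the plane contributes at most $C\gamma^{2+\kappa}/(\Pi(\beta)\Pi(q))$. Combining this with equation B.3 and $\gamma\le2\rho^2$ gives

$$\mathbb E[\psi_0^\kappa\psi_w\psi_{w'};\mathcal R]\le C\rho^{(2+\kappa)n}\,\Pi(q)^{-1}\,\mathbb E[\Pi(\beta)^{-0.378n};\mathcal R]. \tag{B.4}$$

To compare $\Pi(\beta)$ with $\Pi(q)$, write $-\ln\Pi(\beta)=\sum_j\ell(\sqrt{\beta_j})$, where $\ell(x)=4x^2-1-\ln(4x^2)$. On $(0,1]$, the function $\ell$ is convex and $\ell'(x)^2\le32\ell(x)/x^2$. Hence
$$\ell(x)\le\ell(x')+\ell'(x)(x-x')\le\ell(x')+\tfrac1{10}\ell(x)+80(x-x')^2/x^2 .$$
Take $x=\sqrt{\beta_j}$ and $x'=\sqrt{q_j}$ and sum over $j$. For $C_1$ large enough, this gives on $\mathcal R$
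$$\Pi(\beta)^{-0.378n}\le\Pi(q)^{-0.42n}e^{c_1m\Delta^2}.$$
By equation B.2, the right side of equation B.4 is at most $C\rho^{(2+\kappa)n}(\sin\vartheta)^{-0.86n}$. Its integral over $|\cos\vartheta|\ge t$ against the law of $\vartheta$ is at most
$$C\rho^{(2+\kappa)n}\int_{|\cos\vartheta|\ge t}\sqrt n\,(\sin\vartheta)^{n/10}\,d\vartheta\le C\rho^{(2+\kappa)n}e^{-nt^2/40}.$$

*Contribution of $\mathcal R^c$.* On this event some $q_j$ is at most $C(n/m+\Delta^2)$, and so is $\sin\vartheta$. Therefore $\sin^{n-2}\vartheta\le(Cn/m)^{n-2}e^{c_1m\Delta^2}$. By equation B.2, the probability of $\mathcal R^c$, averaged over $w,w'$, is at most $(Cn/m)^{n-2}$.

Bound $\psi_{w'}$ by one. If $|y\cdot S_wy|\le1/2$, equation B.1 bounds the mean of $\psi_0^\kappa\psi_w$, given $y$ and the $z_i$, by $2^n\rho^{(1+\kappa)(n-2)}$. Otherwise $\Delta>1/4$, which has probability at most $Ce^{-cm}$. The total contribution is at most
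$$(Cn/m)^{n-2}\rho^{(1+\kappa)(n-2)}+Ce^{-cm}\le e^{-n}\rho^{(2+\kappa)n}.$$
The last inequality uses $\rho\ge\sqrt{C_0/2}\,n/m$ with $C_0$ large, together with $\rho^{-6}\le n^{6A}$ and $n\ln(m/n)=o(m)$.

Dividing both contributions by $\rho^{\kappa n}$ finishes the proof. □

Let $Z=\int\psi_w\,dw$. For a small constant $c_*>0$, let $\mathcal E$ be the event that

$$Z\ge c_*\rho^n\qquad\text{and}\qquad\iint_{|w\cdot w'|>n^{-1/3}}\psi_w\psi_{w'}\,dw\,dw'\le m^{-3}\rho^{2n}.$$

On $\mathcal E$, draw $K\le m$ independent directions with density $\psi_w/Z$. By a union bound, with probability $1-O(1/m)$,

$$w_1,\dots,w_K\ \text{are incoherent, and}\ \|g_{w_k}\|^2\le4\gamma n\ \text{for all }k. \tag{B.5}$$

Almost surely, no $Xw_k$ has a zero entry.

**Lemma 4.** *The following statements hold.*

*i. $\mathbb P_\kappa(\mathcal E)\ge c$ for $\kappa\in\{0,1\}$.*

*ii. Under $\mathbb P_1$, the law of $X$ is within $o(1)$ of the gaussian law in total variation, and $\|g_0\|^2\le4\gamma n$ with probability $1-o(1)$.*

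*iii. For every $\omega\to\infty$, $\mathbb P_0(\mathcal E\mid X)\ge1/\omega$ with probability $1-o(1)$.*

**Proof.** By lemma 3 and Markov's inequality, the second condition in $\mathcal E$ fails with probability at most $Cm^3e^{-cn^{1/3}}=o(1/n)$. Statement i then follows from lemma 3 with $t=0$ and the Paley–Zygmund inequality.

Let $h(X)=\mathbb E[\psi_0\mid X]/\rho^n$, the density of $X$ under $\mathbb P_1$ relative to the gaussian law. For an independent copy $y'$ of $y$, equation B.1 gives
$$\mathbb Eh^2\le\mathbb E\big(1-(y\cdot y')^2\big)^{-n/2}=1+o(1),$$
because $y\cdot y'$ has density proportional to $(1-t^2)^{(m-3)/2}$ and $n=o(m)$. Thus $h\to1$ in $L^2$. Under $\mathbb P_1$ we also have $g_0\sim N(0,\rho^2I_n)$. This proves statement ii.

Given $X$, the vectors $S_wy$ and $y$ have the same law. So
$$\mathbb E[Z\mid X]=\mathbb E\big[\psi_0\mathbf 1\{\|g_0\|^2\le4\gamma n\}\mid X\big],$$
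which is at least $\rho^n/2$ with probability $1-o(1)$ by statement ii. By Markov's inequality, $\mathbb E[Z^2\mid X]\le\omega\rho^{2n}/32$ with probability $1-o(1)$. For such $X$, Paley–Zygmund gives $\mathbb P(Z\ge\rho^n/4\mid X)\ge2/\omega$. We may assume $\omega\le n$, so the first sentence of the proof yields statement iii. □

The next lemma amplifies a second-moment bound by concentration, an idea used by Frieze (1990).

**Lemma 5.** *Let $\mathcal E$ be any event with property iii of lemma 4. Let $F(X,Y)$ be the minimum of $\|P[V]Y\|$ over a finite family of subspaces determined by $X$, with $\min\emptyset=\infty$. If $\mathbb P(\mathcal E\cap\{F>t\})\to0$ for a deterministic sequence $t$, then $\mathbb P(F>t+\omega)\to0$ for every $\omega\to\infty$.*

**Proof.** If $\delta\to0$ slowly enough, Markov's inequality gives $\mathbb P(F\le t\mid X)\ge\delta$ with probability $1-o(1)$. For such $X$, the function $F$ is $1$-Lipschitz in $Y$. Gaussian concentration then gives
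$$\mathbb P\big(F>t+2\sqrt{2\ln(1/\delta)}\ \big|\ X\big)\le\delta .$$
Let $\delta$ decrease so slowly that the added term is at most $\omega$. □

We now turn to singular values. The rows of $M(W)$ are the vectors $\phi(x_i)$, where
$$\phi(x)=\big(x,\ \operatorname{sign}(w_1\cdot x)\,x,\ \dots,\ \operatorname{sign}(w_K\cdot x)\,x\big)\in\mathbb R^{p},\qquad p=n(K+1).$$

**Lemma 6.** *Let $W$ be incoherent with $K\le m$, let $x\sim N(0,I_n)$, and let $f=B\cdot\phi(x)$ for $B\in\mathbb R^p$.*

*i. $\|f\|_{L^2}\ge c\|B\|$ and $\mathbb P(|f|\ge c\|f\|_{L^2})\ge c$.*

*ii. If $K\to\infty$, then $\operatorname{Var}\|Q\phi(x)\|=o(p)$, uniformly over $W$ and over matrices $Q$ of operator norm at most one.*

**Proof.** Write $B=(b_0,\dots,b_K)$ and $f_k=\operatorname{sign}(w_k\cdot x)(b_k\cdot x)$. Let $H_j$ be the normalized Hermite polynomials. The degree-$j$ Hermite component $f_k^{(j)}$ is a combination of
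$$H_j(w_k\cdot x)\qquad\text{and}\qquad H_{j-1}(w_k\cdot x)(e_k\cdot x)$$
for a unit vector $e_k\perp w_k$. Two such functions with indices $k\ne l$ have inner product at most $j|w_k\cdot w_l|^{j-2}$ in absolute value. Hence the correlation of $f_k^{(j)}$ and $f_l^{(j)}$ is at most $2jn^{-(j-2)/3}$ in absolute value.

Fix an even $j_0\ge3A+5$. For all $j\ge j_0$, Gershgorin's theorem gives
$$\tfrac12\sum_k\|f_k^{(j)}\|_{L^2}^2\le\|f^{(j)}\|_{L^2}^2\le\tfrac32\sum_k\|f_k^{(j)}\|_{L^2}^2 .$$
The even Hermite coefficients of $|z|$ and the odd ones of $\operatorname{sign}z$ are nonzero, so $\|f_k^{(j_0)}\|_{L^2}\ge c\|b_k\|$. Also $\|f_k\|_{L^2}=\|b_k\|$, and $f^{(1)}=b_0\cdot x$ because every $f_k$ is even.

The part $\bar f$ of $f$ of degree at most $j_0$ therefore satisfies $\|\bar f\|_{L^2}\ge c\|B\|$ and $\|\bar f\|_{L^2}\ge c\|f\|_{L^2}$. By Hölder's inequality and hypercontractivity,
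$$\|\bar f\|_{L^2}^2=\mathbb Ef\bar f\le3^{j_0/2}\|f\|_{L^{4/3}}\|\bar f\|_{L^2}.$$
Thus $\|f\|_{L^{4/3}}\ge c\|f\|_{L^2}$, and Paley–Zygmund proves statement i.

For statement ii, replace $\operatorname{sign}z$ by $z/\tau$ clipped to $[-1,1]$, where $0<\tau<1$. The resulting map $\phi_\tau$ satisfies $\mathbb E\|\phi-\phi_\tau\|^2\le\tau p$. Its derivative has operator norm at most $\|W\|\|x\|/\tau+\sqrt{K+1}$, and $\|W\|^2\le1+Kn^{-1/3}$. The Poincaré inequality gives
$$\operatorname{Var}\|Q\phi\|\le Cp\big(\tau+\tau^{-2}(K^{-1}+n^{-1/3})\big).$$
Let $\tau\to0$ slowly. □

The following is the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 7.** *Let $x_1,\dots,x_N$ be independent copies of $x$, and let $\epsilon_i$ be independent uniform signs. Suppose that $\mathbb P(|f(x)|\ge c_0)\ge c_0$ for all $f\in\mathcal F$, and that*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i)\le c_0^2N/16 .$$
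*Then with probability at least $1-e^{-c_0^2N/8}$, every $f\in\mathcal F$ satisfies $\sum_if(x_i)^2\ge c_0^3N/2$.*

**Proof.** Let $u(z)=\min(z^2/c_0^2,1)$, so that $\mathbb Eu(f)\ge c_0$. By symmetrization and contraction, $\sup_f\sum_i\big(\mathbb Eu(f)-u(f(x_i))\big)$ has mean at most $c_0N/4$. By the bounded differences inequality, it is at most $c_0N/2$ with the stated probability. □

**Lemma 8.** *With probability $1-o(1)$, both of the following hold.*

*i. $\|X^\top Y\|$ and $\sup_w\|X^\top S_wY\|$ are at most $C\sqrt{mn}$.*

*ii. $s_{\min}(M(W))\ge c\sqrt m$ for all incoherent $W$ with $K\le cm/n$.*

**Proof.** Fix $X$ and a unit vector $b$. Halfspaces through the origin have VC dimension $n$, so their $L^2$ covering numbers under any probability measure are at most $(C/\tau)^{Cn}$ at radius $\tau$. Dudley's inequality, with weights proportional to $(b\cdot x_i)^2$, gives
$$\mathbb E_Y\sup_wb^\top X^\top S_wY\le C\sqrt n\,\|X\| .$$
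This supremum is $\|X\|$-Lipschitz in $Y$. Taking a maximum over a $1/2$-net of at most $5^n$ vectors $b$ shows that $\sup_w\|X^\top S_wY\|\le C\sqrt n\|X\|$, both in mean and with probability $1-o(1)$. The same holds for $\|X^\top Y\|$. Since $\|X\|\le3\sqrt m$ in mean and with probability $1-o(1)$, statement i follows.

Rademacher averages are bounded by a constant times gaussian averages. The class of all $B\cdot\phi$ with $\|B\|=1$, $W$ incoherent, and $K\le K_0$ therefore has Rademacher average at most $C\sqrt{(K_0+1)mn}$. For $K_0=cm/n$ with $c$ small, lemmas 6i and 7 give statement ii. □

We repeatedly use the inequality
$$\|P[\operatorname{col}M]y\|\le\|M^\top y\|/s_{\min}(M), \tag{B.6}$$
and the fact that deleting columns does not decrease $s_{\min}$.

**B.1 Proof of Theorem 1.** Fix $X$ as in lemma 1. There are at most $(em/n)^n$ patterns $\Lambda_w$, and $\binom mt\le m^t/t!\le e^n(m/n)^t$. For each $s\ge n$, the number of spaces in lemma 1 is thus at most
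$$\sum_{0\le j\le s/n}\binom m{s-nj}(em/n)^{nj}\le(s+1)e^n(em/n)^s\le(2e^2m/n)^s .$$

For each such space $V$, the vector $(P[V]-P[V_0])Y$ has density at most $(2\pi)^{-s/2}$ on an $s$-dimensional subspace. Its squared norm is at most $\tau s$ with probability at most $(e\tau)^{s/2}$. With $\tau=10^{-4}(n/m)^2$, the total failure probability is at most $\sum_{s\ge n}4^{-s}\le e^{-n}$. Equation 2.2 completes the proof. □

**B.2 Proof of Theorem 2.** Take $\gamma=C_0(n/m)^2$.

For statement i, let $\kappa=0$ if $a=-1$ and $\kappa=1$ otherwise. By lemmas 4 and 8, with $\mathbb P_\kappa$-probability at least $c$, there is $W$ satisfying condition B.5 with $s_{\min}(M(W))\ge c\sqrt m$, and also $\kappa\|g_0\|^2\le4\gamma n$. Then $\dim V_W=\dim V_*+s$, and equation B.6 gives
$$\|P[V_W]y\|^2\le C\gamma s/m\le1/2 .$$
Let $\hat y$ be the unit vector in the direction of $y-P[V_*]y$. Since $V_*\subseteq V_W$,
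$$\|P[V_W]\hat y\|^2\le2\|P[V_W]y\|^2\le C\gamma s/m. \tag{B.7}$$

The existence of $W$ with $M(W)$ of full column rank and $\|P[V_W]\hat y\|^2\le C\gamma s/m$ depends only on $(X,\hat y)$. The weight $\psi_0$ depends on $y$ only through its projection onto $\operatorname{col}(X)$. Given $X$, the vector $\hat y$ is therefore uniform on the unit sphere of $V_*^\perp$ under both $\mathbb P_\kappa$ and $\mathbb P_0$. By lemma 4ii, the event also has probability at least $c$ under the true law $\mathbb P_0$.

When in addition $\|Y\|^2\le2m$, the minimum from lemma 2 satisfies
$$2G(\theta;V_*)\le\|Y\|^2\,\|P[V_W]\hat y\|^2\le C\gamma s .$$

For statement ii, work under $\mathbb P_0$. Let $F$ be the minimum of $\|P[V_W]Y\|$ over all $K$-tuples $W$ for which $M(W)$ has full column rank. With probability $1-o(1)$, we have $\|Y\|^2\le2m$, $\|g_0\|^2\le2n$, and the conclusion of lemma 8. If $\mathcal E$ also holds, then condition B.5 and equation B.6 give
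$$F^2\le C(\gamma s+\dim V_*).$$
Apply lemma 5 with $\sqrt\omega$ in place of $\omega$, and then lemma 2. □

**B.3 Proof of Theorem 3.** Set aside the last $m_2=\lfloor\varepsilon m/4\rfloor$ samples, and put
$$m_1=m-m_2,\qquad K=\lfloor m_1/n\rfloor-1,\qquad p=n(K+1).$$
Then $p\le m_1$, $nK\ge(1-\varepsilon)m$, and $2K+2\le d$. We will choose a small constant $\eta$ depending on $\varepsilon$, and then a small constant $\gamma$.

Define $\mathcal E$ from the first $m_1$ samples. On $\mathc{E}$, draw $W$ as in condition B.5. For incoherent $W$, let
$$\Sigma=\mathbb E_x\phi(x)\phi(x)^\top,\qquad\bar\phi=\Sigma^{-1/2}\phi .$$
Lemma 6i gives $\Sigma\succeq cI$. Let $\bar M_1$ and $\bar M_2$ have the rows $\bar\phi(x_i)$ for the first $m_1$ and the last $m_2$ samples, respectively.

*The first samples control most directions.* First fix an incoherent $W$ independently of the data, and reveal the first $\lfloor(1-\eta)p\rfloor$ rows in order. Call a row good if its squared norm is at most $2p$ and its squared distance from the span of the earlier rows is at least $\eta p/2$.

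By isotropy, these two quantities have conditional means $p$ and at least $\eta p$. By lemma 6ii, each row is good with conditional probability at least $1-\alpha_n$, where $\alpha_n\to0$ uniformly in $W$. The probability of at least $\eta p$ bad rows is therefore at most $2^p\alpha_n^{\eta p}$.

Now return to the sampled $W$. On $\mathcal E$, its conditional density relative to independent uniform directions is at most $(c_*\rho^n)^{-K}\le e^{C_\gamma p}$, with $C_\gamma$ independent of $n$. The probability that $\mathcal E$ holds, $W$ is incoherent, and at least $\eta p$ rows are bad is thus at most
$$e^{C_\gamma p}\,2^p\alpha_n^{\eta p}\to0 .$$

Otherwise there are $k\ge(1-2\eta)p-1$ good rows. Their Gram matrix, divided by $p$, has determinant at least $(\eta/2)^k$ and trace at most $2k$. If $t$ of its eigenvalues are below $\delta_1$, then
$$t\ln(1/\delta_1)\le k\big(2+\ln(2/\eta)\big).$$
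For a suitable $\delta_1=\delta_1(\eta)>0$, this forces $t\le\eta p$. Hence the span $E$ of the eigenvectors of $\bar M_1^\top\bar M_1$ with eigenvalues below $\delta_1p$ has dimension at most $4\eta p$.

*The last samples control the remaining directions.* Let $\mathcal T$ be the set of unit vectors within distance $\sqrt\eta$ of $E$. The last $m_2$ inputs are independent of $W$ and $E$, so isotropy gives
$$\mathbb E\sup_{B\in\mathcal T}\sum_{i>m_1}\epsilon_i\,B\cdot\bar\phi(x_i)\le\sqrt{m_2\dim E}+\sqrt{\eta m_2p}\le3\sqrt{\eta m_2m}.$$
Take $\eta=c\varepsilon$ with $c$ small. By lemmas 6i and 7, with probability $1-o(1)$, we have $\|\bar M_2B\|^2\ge cm_2$ for all $B\in\mathcal T$. Every unit vector outside $\mathcal T$ satisfies $\|\bar M_1B\|^2\ge\eta\delta_1p$. Since $\Sigma\succeq cI$, it follows that
$$s_{\min}(M(W))^2\ge\delta m,$$
where $\delta>0$ depends on $\varepsilon$ and $A$ but not on $\gamma$.

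*Conclusion.* Let $Y_1$ be $Y$ with its last $m_2$ entries set to zero. With probability $1-o(1)$,
$$\|Y_1\|^2\le2m,\qquad\|X^\top Y_1\|^2\le2n\|Y_1\|^2,\qquad\|Y-Y_1\|\le0.6\sqrt{\varepsilon m}.$$
Condition B.5 and equation B.6 then give, for a small enough constant $\gamma$,
$$\|P[V_W]Y_1\|^2\le2(4\gamma nK+2n)/\delta\le\varepsilon m/100 .$$

Define $F$ as in section B.2. We have shown that $F\le0.7\sqrt{\varepsilon m}$ on $\mathcal E$, outside an event of probability $o(1)$. The event $\mathcal E$ does not involve the last inputs, so property iii of lemma 4 holds conditionally on all of $X$. Lemma 5 now gives $F^2\le\varepsilon\|Y\|^2$ with probability $1-o(1)$. Lemma 2 supplies the local minimum. □

**B.4 Proof of Proposition 1.** Work on the event of lemma 8, together with $\|X\|_F^2\le2mn$. Since $V(\theta)\subseteq\operatorname{col}M(W)$, equation B.6 gives the upper bound.

For the lower bound, put $p=nd$ and $B=(v_1w_1,\dots,v_dw_d)$. By equation 2.1 and lemma 8, $s_{\min}(\tilde D)\ge c\sqrt m$. Therefore
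$$B=(\tilde D^\top\tilde D)^{-1}\tilde D^\top Y,\qquad2G(\theta;\{0\})=\|\tilde DB\|^2\ge cm\|B\|^2 .$$

It remains to rule out small $B$, which we do by a first-moment count of Kac–Rice type. Fix $X$ and a tuple of patterns for which $\tilde D$ has full column rank. The displayed gaussian vector $B$ has density at most
$$(2\pi)^{-p/2}\det(\tilde D^\top\tilde D)^{1/2}\le\big(\|\tilde D\|_F^2/2\pi p\big)^{p/2}\le(m/\pi)^{p/2}.$$
In particular, almost surely no $v_k$ is zero.

Given the signs of the $v_k$, the vector $B$ determines the patterns. Different tuples of patterns thus correspond to disjoint sets of values of $B$. Summing over patterns and signs, the probability of a minimum with $\|B\|^2\le p/(100m)$ is at most
$$2^d\,(m/\pi)^{p/2}\big(2\pi e/(100m)\big)^{p/2}\le2^{-p}.$$
The sum of these probabilities over $d\ge1$ tends to zero. □
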